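# Optimal Decay Rates in Robust Regulation of Stable Linear Systems and the Cost of Passivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the closed-loop system can decay in robust output regulation of an exponentially stable regular linear system. The signal frequencies $\omega_k$ form an arbitrary set without finite accumulation points, and the transfer function $P$ is invertible at the points $i\omega_k$. Let $L(\omega)$ be the sum of the norms $\|P(i\omega_k)^{-1}\|$ over the frequencies near $\omega$, let $\Delta(\omega)$ be the inverse of the smallest gap near $\omega$, and let $M\ge1$ be a weight that changes by a bounded factor on unit intervals. For a passive system with finitely many inputs, a passive controller can achieve closed-loop resolvent growth $O(M)$ if and only if $L+\Delta=O(M)$. For general systems and controllers, under a uniform separation of the frequencies from the transmission zeros, the condition is $L=O(M)$. This condition is exact for closed-loop semigroups similar to a direct sum of a contraction semigroup and an exponentially stable one, and exact up to a logarithm for all bounded semigroups. The examples include wave and heat equations and signals with two incommensurate periods.

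## 1. Introduction

This paper concerns the speed at which a regular linear system

$$\dot x(t)=Ax(t)+Bu(t)+B_dw_{dist}(t),\qquad y(t)=C_\Lambda x(t)+Du(t) \tag{1.1}$$

on a Hilbert space $X$ can be regulated by an error feedback controller

$$\dot z(t)=A_cz(t)+B_ce(t),\qquad u(t)=C_{c\Lambda}z(t)+D_ce(t),\qquad e=y_{ref}-y, \tag{1.2}$$

when the signals

$$y_{ref}(t)=\sum_k y_{ref}^ke^{i\omega_kt},\qquad w_{dist}(t)=\sum_k w_{dist}^ke^{i\omega_kt} \tag{1.3}$$

contain infinitely many frequencies. We assume that (1.1) is exponentially stable, that its transfer function $P$ is invertible at each $i\omega_k$, and that the frequencies have no finite accumulation point.

By the internal model principle [5, 15], the controller must contain all the frequencies. Exponential stability of the closed-loop semigroup $T_e(t)$ is then often impossible, as is well known in repetitive control [8]. The speed of regulation is instead measured by the growth of the resolvent of its generator $A_e$. For a bounded semigroup, the bound $\|R(i\omega,A_e)\|=O(|\omega|^\alpha)$ corresponds to decay of classical solutions at the rate $t^{-1/\alpha}$ [2].

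Controllers with infinitely many frequencies were constructed with observers in [7, 13], and the problem was studied in the frequency domain in [9]. Our starting point is the work of Paunonen [14], which extends the passive design of Rebarber and Weiss [16]. For a passive system and a diagonal passive controller, [14, Thms. 3.7 and 5.14] give the resolvent bound $\eta^{-1}\gamma^{-2}\delta^{-2}$. Here $\eta$ is a lower bound for $\operatorname{Re}P(i\omega)$ near the frequencies, and $\gamma$ and $\delta$ describe the gains of the controller and the spacing of the frequencies. In the opposite direction, [14, Prop. 5.15] shows that exponential stability requires $\sup_k\|P(i\omega_k)^{-1}\|<\infty$. Later work includes decay estimates for given damped and coupled systems [3, 12] and passive regulation with finitely many frequencies [10]. These results do not identify the best rate that a controller can achieve, or whether passive controllers reach it.

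We answer these questions in terms of the quantities

$$p_k=\|P(i\omega_k)^{-1}\|,\qquad \delta_k=\min\Big\{1,\inf_{j\ne k}|\omega_j-\omega_k|\Big\},$$

$$L(\omega)=1+\sum_{|\omega_k-\omega|\le1}p_k,\qquad \Delta(\omega)=\max_{|\omega_k-\omega|\le 1}\delta_k^{-1}, \tag{1.4}$$

where an empty maximum is zero.

Our first main result, Theorem 3.4, shows that for a passive system with finitely many inputs **the optimal resolvent growth over all passive controllers is $L+\Delta$**. It requires neither a uniform gap nor a lower bound for $\operatorname{Re}P$. The optimal controller is diagonal. It pairs each oscillator of the internal model with a slightly damped copy, and its design uses only the numbers $\omega_k$ and $p_k$.

Our second main result, Theorem 3.5, shows that **the optimal growth over general controllers is $L$**. The system need not be passive, but we assume that the frequencies are uniformly separated from its transmission zeros. The lower bound is exact in a class of closed-loop semigroups that contains all contractive and all exponentially stable ones. For arbitrary bounded semigroups we prove it up to a logarithmic factor.

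When both theorems apply, the cost of passivity is therefore the term $\Delta$. For periodic signals this term is bounded, and passive controllers are optimal. For example, if $P(s)=1/(s+1)$, the optimal rate is $t^{-1}$, while the diagonal controllers of [14] cannot do better than $t^{-1/2}$. For signals with two incommensurate periods, a general controller may achieve exponential stability although no passive controller does better than $t^{-1}$.

We use several classical ideas. The damped copies resemble tuned vibration absorbers [4]. Their gains are chosen by Rubio de Francia's iteration [17] and the Hilbert inequality of Montgomery and Vaughan [11]. The general controller has the structure of internal model control [6]. The general lower bound is a Poisson–Jensen argument in the spirit of Bode's sensitivity integral.

Section 2 fixes the assumptions, and Section 3 states the control problem and the main results. The lower bounds are proved in Section 4 and the controllers are constructed in Section 5. Section 6 contains examples, and Appendix A contains two scalar lemmas.

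## 2. Notation and Definitions

All spaces are complex separable Hilbert spaces, and the inputs and outputs $u,y$ take values in the same space $U$. We write $\rho(A)$ for the resolvent set, $\mathcal N(A)$ for the kernel, and $R(s,A)=(s-A)^{-1}$. The notation $a\lesssim b$ means that $a\le cb$ with $c$ independent of the frequencies, indices and vectors involved, and $a\asymp b$ means $a\lesssim b\lesssim a$.

A *weight* is a function $M:\mathbb R\to[1,\infty)$ such that $M(\omega)\lesssim M(\eta)$ whenever $|\omega-\eta|\le1$. Examples are $(1+|\omega|)^\alpha$ and $e^{\alpha|\omega|}$ with $\alpha\ge0$.

We use the standard theory of well-posed and regular systems [18, 19, 20]. A system is *passive* if $\operatorname{Re}\langle Ax+Bu,x\rangle\le\operatorname{Re}\langle y,u\rangle$ whenever $\dot x:=Ax+Bu\in X$ and $y$ is the corresponding output. For every well-posed system and $s,\lambda\in\rho(A)$,

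$$y=CR(\lambda,A)(\lambda x-\dot x)+P(\lambda)u, \tag{2.1}$$

$$P(s)=P(\lambda)+(\lambda-s)CR(\lambda,A)^2B+(\lambda-s)^2CR(\lambda,A)R(s,A)R(\lambda,A)B. \tag{2.2}$$

The functions $P(\lambda)$, $CR(\lambda,A)$ and $R(\lambda,A)B$ are bounded on $\operatorname{Re}\lambda\ge\sigma$ whenever $\sigma$ exceeds the growth bound of the semigroup. Conversely, admissible operators $B$ and $C$ with a transfer function that is bounded on a right half-plane define a well-posed system.

We need one case of the Carleson measure criterion [19, Sec. 5.3]. Let $\mu$ be a measure on the strip $-1\le\operatorname{Re}\zeta\le0$ such that

$$\sup_{n\in\mathbb Z}\mu\{n\le\operatorname{Im}\zeta\le n+1\}<\infty. \tag{2.3}$$

Consider the semigroup of multiplication by $e^{t\zeta}$ on $L^2(\mu;U)$. Then the control operator sending $v\in U$ to the constant function $v$ is admissible, and so is the observation operator $q\mapsto\int q\,d\mu$.

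The following assumption holds throughout the paper.

**Assumption 2.1.** The system (1.1) is regular and its semigroup $T(t)$ is exponentially stable. The frequencies $\omega_k$ are distinct and have no finite accumulation point. Each $P(i\omega_k)$ is boundedly invertible.

In particular $P$ is bounded and Lipschitz on $i\mathbb R$. Since $p_k^{-1}=\inf_{\|u\|=1}\|P(i\omega_k)u\|$, we have

$$p_k\gtrsim1,\qquad |p_j^{-1}-p_k^{-1}|\lesssim|\omega_j-\omega_k|. \tag{2.4}$$

The next assumption is in force only where it is mentioned.

**Assumption 2.2** (separation from the zeros). There exist $r_0\in(0,1]$ and $c_0\ge1$ such that $P(s)$ is invertible and $\|P(s)^{-1}\|\le c_0p_k$ whenever $|s-i\omega_k|\le r_0$.

We always take $r_0$ so small that $\|T(t)\|\lesssim e^{-2r_0t}$. For finite-dimensional systems Assumption 2.2 follows from Assumption 2.1.

## 3. The Robust Output Regulation Problem

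We consider regular controllers (1.2) on a space $Z$ whose interconnection with (1.1) is well-posed. The controller has semigroup $T_c(t)$ and transfer function $G$. The closed-loop semigroup $T_e(t)$ acts on $X_e=X\times Z$ and has generator $A_e$. We denote by $B_e$ the closed-loop control operator for the input $y_{ref}$. The transfer functions from $y_{ref}$ to $e$ and to $u$ are denoted by $S$ and $H$, respectively.

**Definition 3.1.** A controller is *robust* if $T_e(t)$ is bounded, $i\mathbb R\subset\rho(A_e)$, and

$$C_c\,\mathcal N(i\omega_k-A_c)=U\qquad\text{for all }k. \tag{3.1}$$

It *attains* a weight $M$ if $\|R(i\omega,A_e)\|\lesssim M(\omega)$ for $\omega\in\mathbb R$. We say that $T_e(t)$ *splits* if it is similar to the direct sum of a contraction semigroup and an exponentially stable semigroup, either of which may be absent.

For a robust controller, $T_e(t)$ is strongly stable by the Arendt–Batty–Lyubich–Vũ theorem [1]. The controller attains $M\equiv1$ if and only if $T_e(t)$ is exponentially stable, by the Gearhart–Prüss theorem [1]. It attains $(1+|\omega|)^\alpha$ with $\alpha>0$ if and only if $\|T_e(t)A_e^{-1}\|=O(t^{-1/\alpha})$ [2]. In that case we say that it achieves the *rate* $t^{-1/\alpha}$.

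Condition (3.1) is a form of the internal model property. The next two standard results (compare [13] and [14, Lem. 5.4]) show that it is necessary for tracking and that it yields regulation.

**Lemma 3.2.** *Assume $i\omega_k\in\rho(A_e)$ for all $k$. Then (3.1) holds if and only if $S(i\omega_k)=0$ for all $k$. In this case $H(i\omega_k)=P(i\omega_k)^{-1}$, and for $y\in U$ and $u=P(i\omega_k)^{-1}y$ we have*

$$R(i\omega_k,A_e)B_ey=(R(i\omega_k,A)Bu,\;z),\qquad z\in\mathcal N(i\omega_k-A_c),\quad C_cz=u. \tag{3.2}$$

*Proof.* For the input $y_{ref}(t)=ye^{i\omega_kt}$ the closed-loop system has exactly one trajectory proportional to $e^{i\omega_kt}$. Its state, error and control have the amplitudes $R(i\omega_k,A_e)B_ey$, $S(i\omega_k)y$ and $H(i\omega_k)y$. By (1.1) and (1.2), a vector is the state amplitude of such a trajectory with zero error precisely when it has the form on the right-hand side of (3.2). Since $u$ ranges over $U$ as $y$ does, the claims follow. ∎

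**Proposition 3.3.** *Assume that a robust controller attains $M$ and that $\sum_kM(\omega_k)(\|y_{ref}^k\|+\|w_{dist}^k\|)<\infty$. Then there is $\xi\in X_e$ such that for every initial state $x_{e0}\in X_e$,*

$$\int_t^{t+1}\|e(s)\|\,ds\lesssim\|T_e(t)(x_{e0}-\xi)\|\to0\qquad(t\to\infty).$$

*If $x_{e0}-\xi\in D(A_e)$, the left-hand side is $O(\|T_e(t)A_e^{-1}\|)$.*

*Proof.* As in Lemma 3.2, the $k$th terms of (1.3) produce a trajectory $\xi_ke^{i\omega_kt}$ with zero error. By the resolvent identity, $\|\xi_k\|\lesssim M(\omega_k)(\|y_{ref}^k\|+\|w_{dist}^k\|)$. By well-posedness, the initial state $\xi=\sum_k\xi_k$ gives zero error for the full signals. Now subtract this trajectory and use admissibility of the closed-loop output operator. ∎

Condition (3.1) does not involve the system. Proposition 3.3 therefore also applies to every perturbed system that satisfies Assumption 2.1 and whose closed loop retains the stability properties in Definition 3.1, possibly with another weight.

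We now state the main results. In both, $M$ is an arbitrary weight.

**Theorem 3.4.**

*(a) If (1.1) is passive and $L+\Delta\lesssim M$, then a passive robust controller attains $M$.*

*(b) Assume that a robust controller attains $M$ and that $T_c(t)$ is uniformly bounded on the span of the spaces $\mathcal N(i\omega_k-A_c)$, as is the case for every passive controller. Then $\Delta\lesssim M$. If $\dim U<\infty$, then also $L\lesssim M$.*

**Theorem 3.5.** *Let Assumption 2.2 hold.*

*(a) If $L\lesssim M$, then $M$ is attained by a robust controller for which $T_e(t)$ splits.*

*(b) If a robust controller attains $M$, then $L\lesssim M\log(2+M)$. If in addition $T_e(t)$ splits, then $L\lesssim M$.*

We do not determine whether the logarithm in Theorem 3.5(b) is needed. It does not affect the infimum of the attainable polynomial exponents.

**Corollary 3.6.**

*(a) Assume that (1.1) is passive and $\inf_k\delta_k>0$. Then the following are equivalent: some robust controller attains $M$; some passive robust controller attains $M$; $p_k\lesssim M(\omega_k)$.*

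*(b) If (1.1) is passive, then a passive robust controller can achieve exponential stability if and only if $\sup_kp_k<\infty$ and $\inf_k\delta_k>0$.*

*(c) Under Assumption 2.2, a robust controller can achieve exponential stability if and only if $\sup_kp_k<\infty$ and the number of frequencies in a unit interval is bounded.*

*Proof.* Suppose a robust controller attains $M$. Applying (2.2) to $H$ with $\lambda=1+i\omega_k$ gives $p_k=\|H(i\omega_k)\|\lesssim M(\omega_k)$. This is a quantitative form of [14, Prop. 5.15]. The remaining assertions follow from (2.4) and the two theorems. ∎

**Remark 3.7.** As in [14, Rem. 3.1], the results apply to a system that is stabilized exponentially by a feedback $u=-dy$ with $d>0$. One replaces $P$ by $P_S=P(I+dP)^{-1}$. Moving this feedback from the controller to the system changes $D_c$, but it does not change $T_e(t)$, $T_c(t)$ or (3.1).

## 4. Lower Bounds for the Closed-Loop Resolvent

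### 4.1. Controllers with a Bounded Internal Model

*Proof of Theorem 3.4(b).* Let $z=\sum z_k$ be a finite sum with $z_k\in\mathcal N(i\omega_k-A_c)$. Its orbit under $T_c(t)$ is almost periodic, so it returns arbitrarily close to $z$ at arbitrarily large times. Uniform boundedness therefore gives $\|T_c(t)z\|\asymp\|z\|$ for $t\ge0$. Averaging the square over time, we obtain

$$\Big\|\sum z_k\Big\|^2\asymp\sum\|z_k\|^2. \tag{4.1}$$

Choose unit vectors $y_k$ such that $u_k=P(i\omega_k)^{-1}y_k$ satisfies $\|u_k\|\ge p_k/2$. Write $\xi_k=R(i\omega_k,A_e)B_ey_k=(x_k,z_k)$. Fix $\sigma\ge1$ above the growth bound of $T_c(t)$. By (3.2),

$$u_k=(\sigma+i\omega-i\omega_k)\,C_cR(\sigma+i\omega,A_c)z_k,\qquad\omega\in\mathbb R. \tag{4.2}$$

Taking $\omega=\omega_k$ gives $\|x_k\|\lesssim\|u_k\|\lesssim\|z_k\|$, and hence $\|\xi_k\|\asymp\|z_k\|>0$.

Let $j\ne k$. The controller component of $\xi'=R(i\omega_j,A_e)B_ey_k$ lies in $\mathcal N(i\omega_j-A_c)$. By (4.1) and the resolvent identity,

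$$\|\xi_k\|\lesssim\|\xi_k-\xi'\|=|\omega_j-\omega_k|\,\|R(i\omega_j,A_e)\xi_k\|\lesssim|\omega_j-\omega_k|M(\omega_j)\|\xi_k\|.$$

Thus $\Delta\lesssim M$.

Now assume $\dim U<\infty$ and fix $\omega$. The sums below run over $|\omega_k-\omega|\le1$. By (4.1), the vectors $z_k/\|z_k\|$ satisfy Bessel's inequality up to a constant. Testing (4.2) against an orthonormal basis of $U$ gives

$$\sum_k\frac{p_k^2}{\|z_k\|^2}\lesssim1. \tag{4.3}$$

Since $\Delta\lesssim M$, there is $\varepsilon\in(0,1]$ with $\varepsilon\asymp1/M(\omega)$ for which the intervals $|\eta-\omega_k|\le\varepsilon$ around these frequencies are disjoint. On the $k$th interval, the resolvent identity gives

$$\|R(i\omega_k,A_e)B_ey\|\lesssim\|R(\varepsilon+i\eta,A_e)B_ey\|.$$

For a unit vector $y$, set $b=R(1+i\omega,A_e)B_ey$, so that $\|b\|\lesssim1$. Another use of the resolvent identity, followed by Plancherel's theorem for $e^{-\varepsilon t}T_e(t)b$, yields

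$$\varepsilon\sum_k\|R(i\omega_k,A_e)B_ey\|^2\lesssim\int_{\omega-2}^{\omega+2}\big(1+\|R(\varepsilon+i\eta,A_e)b\|^2\big)\,d\eta\lesssim\frac1\varepsilon .$$

Summing over an orthonormal basis of $U$ gives $\sum_k\|z_k\|^2\lesssim M(\omega)^2$. By (4.3) and the Cauchy–Schwarz inequality, $\sum_kp_k\lesssim M(\omega)$. ∎

### 4.2. General Controllers

Without (4.1) the steady states for nearby frequencies may be almost parallel. We therefore count the frequencies as zeros of an analytic function, using Lemma A.1.

*Proof of Theorem 3.5(b).* Set $M^*=M$ if $T_e(t)$ splits, and $M^*=M\log(2+M)$ otherwise.

For a fixed $r>0$, let $\varepsilon=c/M(\omega)$ with $c>0$ small, and let $\mathbb D$ be the half-disc in Lemma A.1. Then $\|R(s,A_e)\|\lesssim1/\varepsilon$ on $\mathbb D$. This follows from a Neumann series when $|\operatorname{Re}s|\le\varepsilon$, and from the boundedness of $T_e(t)$ when $\operatorname{Re}s>\varepsilon$. By (2.2) with $\lambda=1+i\omega$, for unit vectors $y,v$ the functions $\langle S(s)y,v\rangle$ and $\langle H(s)y,v\rangle$ both have the form

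$$a(s)+f(s)\langle R(s,A_e)b,b'\rangle, \tag{4.4}$$

where $a,f$ are polynomials and $|a|,|f|,\|b\|,\|b'\|\lesssim1$ on $\mathbb D$.

*Step 1: the number of frequencies.* Fix $r\ge1$ above the growth bound of $T_c(t)$. On the line $\operatorname{Re}s=r$, the inverse $S^{-1}=I+PG$ is bounded. We can therefore choose unit vectors $y,v$ such that $F(s)=\langle S(s)y,v\rangle$ satisfies $|F(r+i\omega)|\gtrsim1$. This function vanishes at the points $i\omega_k$. Lemma A.1 with $\kappa\asymp1$ gives

$$\#\{k:|\omega_k-\omega|\le1\}\lesssim M^*(\omega). \tag{4.5}$$

*Step 2: the effect of a small gain.* Now let $r=r_0/(40c_0)$ and $\omega=\omega_j$. We claim that

$$p_j\cdot\#\{k:|\omega_k-\omega_j|\le r\}\lesssim M^*(\omega_j). \tag{4.6}$$

Choose unit vectors $y,v$ such that $g(s)=\langle P(s)^{-1}y,v\rangle$ satisfies $|g(i\omega_j)|\ge p_j/2$. By Assumption 2.2 and the Schwarz lemma, $|g(s)|\ge p_j/4$ for $|s-i\omega_j|\le5r$, and in particular on $\mathbb D$. Define

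$$F(s)=1-\frac{\langle H(s)y,v\rangle}{g(s)}.$$

By Lemma 3.2, $F$ vanishes at every $i\omega_k\in\mathbb D$. By (4.4), it has the form required in Lemma A.1 with $\kappa\asymp1/p_j$.

Since $H$ is bounded on $\operatorname{Re}s=r$, we have $|F(r+i\omega_j)-1|\lesssim1/p_j$. Hence $-\log|F(r+i\omega_j)|\lesssim\kappa$ once $p_j$ exceeds a fixed constant, and Lemma A.1 gives (4.6). For the remaining $j$, (4.6) follows from (4.5).

Finally, cover $[\omega-1,\omega+1]$ by a bounded number of subintervals of length $r$. In each subinterval that contains frequencies, apply (4.6) to a frequency with the largest $p_j$. Adding the estimates gives $L(\omega)\lesssim M^*(\omega)$. ∎

## 5. Controllers Achieving the Optimal Rates

### 5.1. A Passive Controller

Assume $L+\Delta\lesssim M$. Put $\varepsilon_k=c/M(\omega_k)$, where $c>0$ is so small that $\varepsilon_k\le\delta_k$ for all $k$. Let $I_n=\{k:n\le\omega_k<n+1\}$. We write $j\sim k$ if $j\ne k$ and these indices belong to the same set $I_n$ or to adjacent ones.

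Lemma A.2 provides gains $\beta_k$ such that

$$\beta_k\ge\varepsilon_kp_k,\qquad\sup_n\sum_{k\in I_n}\beta_k<\infty, \tag{5.1}$$

$$\bigg|\sum_{j\sim k}\frac{\beta_j}{\omega_k-\omega_j}\bigg|+\varepsilon_k\sum_{j\sim k}\frac{\beta_j}{(\omega_k-\omega_j)^2}\lesssim\frac{\beta_k}{\varepsilon_k}. \tag{5.2}$$

The first condition in (5.1) gives each frequency enough gain, and the second ensures admissibility. Condition (5.2) prevents neighbouring oscillators from masking one another.

**Definition 5.1.** Choose $K$ so large that $\gamma_n=K-2\sum_{k\in I_n}\beta_k>0$ for all $n\in\mathbb Z$. The controller state consists of three square summable $U$-valued sequences, and

$$\dot z_k^1=i\omega_kz_k^1+\sqrt{\beta_k}\,e,\qquad
\dot z_k^2=(i\omega_k-\varepsilon_k)z_k^2+\sqrt{\beta_k}\,e,\qquad
\dot z_n^3=(in-1)z_n^3+\sqrt{\gamma_n}\,e,$$

$$u=e+\lim_{N\to\infty}\sum_{|n|\le N}\Big(\sqrt{\gamma_n}\,z_n^3+\sum_{k\in I_n}\sqrt{\beta_k}\,(z_k^1+z_k^2)\Big). \tag{5.3}$$

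The sequence $z^1$ is the internal model and $z^2$ is its damped copy. The sequence $z^3$ makes the total gain equal to $K$ in every unit interval, which yields regularity.

*Proof of Theorem 3.4(a).* We write all the oscillators in the form $\dot z_\nu=\lambda_\nu z_\nu+b_\nu e$.

*Step 1: regularity and passivity.* The measure with masses $b_\nu^2$ at the points $\lambda_\nu$ satisfies (2.3), so $B_c$ and $C_c$ are admissible. Define the scalar function $G=1+\sum_ng_n$, summed symmetrically, where

$$g_n(s)=\frac{\gamma_n}{s+1-in}+\sum_{k\in I_n}\Big(\frac{\beta_k}{s-i\omega_k}+\frac{\beta_k}{s+\varepsilon_k-i\omega_k}\Big).$$

If $\operatorname{Re}s\ge0$ and $s$ has distance at least $1/2$ from $i[n,n+1]$, then

$$g_n(s)=\frac{K}{s+1-in}+O(|s+1-in|^{-2}). \tag{5.4}$$

Consequently $G(s)=1+\pi K\coth(\pi(s+1))+O(1/\operatorname{Re}s)$ for $\operatorname{Re}s\ge1$. Thus $(A_c,B_c,C_c)$ with the transfer function $G$ is a regular system with $D_c=(1+\pi K)I$. By (2.1), its output is (5.3) whenever $A_cz+B_ce\in Z$. Adding the energy balances of the oscillators gives

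$$\operatorname{Re}\langle A_cz+B_ce,z\rangle=\operatorname{Re}\langle u,e\rangle-\|e\|^2-\sum_k\varepsilon_k\|z_k^2\|^2-\|z^3\|^2. \tag{5.5}$$

The controller is therefore passive, and the components $z^1_k$ show that it satisfies (3.1). Since $\operatorname{Re}P\ge0$ and $G\to1+\pi K$ uniformly as $\operatorname{Re}s\to\infty$, the interconnection is well-posed. By passivity, $T_e(t)$ is contractive.

*Step 2: the energy estimate.* Let $\omega\in\mathbb R$, $x_e=(x,z)\in D(A_e)$ and $f=(i\omega-A_e)x_e$. Denote the components of $f$ by $f_x$ and $f_z=(f_\nu)_\nu$. With $e=-y$, we have

$$x=R(i\omega,A)(Bu+f_x),\qquad y=P(i\omega)u+CR(i\omega,A)f_x, \tag{5.6}$$

$$(i\omega-\lambda_\nu)z_\nu=f_\nu-b_\nu y. \tag{5.7}$$

Passivity of (1.1) and (5.5) imply

$$\|y\|^2+\sum_k\varepsilon_k\|z_k^2\|^2+\|z^3\|^2\le\|f\|\|x_e\|. \tag{5.8}$$

Define $E\ge0$ by $E^2=M(\omega)\|f\|\|x_e\|+M(\omega)^2\|f\|^2$. We will show that $\|x_e\|\lesssim E$.

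By (5.7) and (5.1), the components $z_k^1,z_k^2$ with $|\omega-\omega_k|>1$ have total norm $\lesssim\|f\|+\|y\|\lesssim E$. For the other $k$ we have $\varepsilon_k\asymp1/M(\omega)$. Hence (5.8) gives $\|z^2\|+\|z^3\|\lesssim E$.

Since $\varepsilon_kp_k\lesssim1$ and $P$ is Lipschitz, we can fix $c_1\in(0,1/2]$ such that

$$\|P(i\omega)^{-1}\|\le2p_k\qquad\text{whenever }|\omega-\omega_k|<c_1\varepsilon_k. \tag{5.9}$$

Subtracting the equations (5.7) for an oscillator and its damped copy gives

$$i(\omega-\omega_k)z_k^1=(i(\omega-\omega_k)+\varepsilon_k)z_k^2+f_k^1-f_k^2.$$

Therefore the components $z_k^1$ with $c_1\varepsilon_k\le|\omega-\omega_k|\le1$ have total norm $\lesssim\|z^2\|+M(\omega)\|f\|\lesssim E$.

*Step 3: the resonant component.* Since $\varepsilon_k\le\delta_k$, at most one $k$ satisfies $|\omega-\omega_k|<c_1\varepsilon_k$. Suppose there is such a $k$. Equation (5.7) for $z_k^2$ gives

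$$\sqrt{\beta_k}\,\|y\|\lesssim\varepsilon_kE. \tag{5.10}$$

We also have $\|f\|\lesssim\varepsilon_kE$ and $\beta_k\lesssim1$. By (5.6), (5.9) and (5.1),

$$\|u\|\lesssim p_k(\|y\|+\|f\|)\le\frac{\beta_k}{\varepsilon_k}(\|y\|+\|f\|)\lesssim\sqrt{\beta_k}\,E. \tag{5.11}$$

Let $\sum'$ denote summation, in the order of (5.3), over all oscillators except $z_k^1$. Then

$$u-\sqrt{\beta_k}\,z_k^1={\sum}'\frac{b_\nu f_\nu}{i\omega-\lambda_\nu}-\Big(1+{\sum}'\frac{b_\nu^2}{i\omega-\lambda_\nu}\Big)y. \tag{5.12}$$

We claim that

$${\sum}'\frac{b_\nu^2}{|i\omega-\lambda_\nu|^2}\lesssim\frac{\beta_k}{\varepsilon_k^2},\qquad
\bigg|1+{\sum}'\frac{b_\nu^2}{i\omega-\lambda_\nu}\bigg|\lesssim\frac{\beta_k}{\varepsilon_k}. \tag{5.13}$$

The term belonging to $z_k^2$ satisfies both bounds. For the two oscillators with an index $j\sim k$, we have $|i\omega-\lambda_\nu|\ge|\omega_k-\omega_j|/2$ and $\varepsilon_j\asymp\varepsilon_k$. Hence

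$$\frac1{i\omega-\lambda_\nu}=\frac1{i(\omega_k-\omega_j)}+O\Big(\frac{\varepsilon_k}{(\omega_k-\omega_j)^2}\Big),$$

and their total contribution is controlled by (5.2). All remaining terms contribute $O(1)$, by (5.1), (5.4) and the boundedness of $\coth(\pi(1+i\omega))$. Since $\beta_k/\varepsilon_k\ge p_k\gtrsim1$ and $\varepsilon_k\le1$, this proves (5.13).

By (5.10), (5.13) and the Cauchy–Schwarz inequality, the right-hand side of (5.12) has norm $\lesssim\sqrt{\beta_k}E$. Together with (5.11), this gives $\|z_k^1\|\lesssim E$.

*Step 4: conclusion.* We have shown that $\|z\|\lesssim E$. Formula (2.1) gives

$$u=C_cR(1+i\omega,A_c)(z+f_z)-G(1+i\omega)y,$$

so $\|u\|\lesssim E$, and then $\|x\|\lesssim E$ by (5.6). Thus $\|x_e\|\lesssim E$, which implies $\|x_e\|\lesssim M(\omega)\|f\|$. Every imaginary spectral point of a contraction generator is an approximate eigenvalue. Hence $i\omega\in\rho(A_e)$ and $\|R(i\omega,A_e)\|\lesssim M(\omega)$. ∎

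**Remark 5.2.** The same controller works for every other passive system that satisfies Assumption 2.1. If its transfer function obeys $\|\tilde P(i\omega_k)^{-1}\|\lesssim p_k$, the proof shows that $M$ is still attained. Without this bound, the proof applies at each fixed $\omega$ with constants depending on $\omega$. The controller thus remains robust in the sense of Definition 3.1.

### 5.2. A Controller That Is Insensitive to the Gaps

We first construct the desired closed-loop transfer function from $y_{ref}$ to $u$.

**Lemma 5.3.** *Let Assumption 2.2 hold and assume $L\lesssim M$. There is a regular system $(A_Q,B_Q,C_Q,0)$ with transfer function $Q$ such that:*

1. *$A_Q$ is normal, its spectrum lies in $-r_0\le\operatorname{Re}s<0$, and $\|R(i\omega,A_Q)\|\lesssim M(\omega)$;*
2. *$\|Q(s)\|\lesssim1/\operatorname{Re}s$ for $\operatorname{Re}s\ge1$;*
3. *$P(i\omega_k)Q(i\omega_k)=I$ for all $k$.*

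*Proof. Step 1: interpolation on one interval.* Put $r=r_0/5$ and partition $\mathbb R$ into intervals of length $r$. Let $J_1,J_2,\dots$ be those that contain frequencies. Let $N_n$ be the number of frequencies in $J_n$, let $\hat\omega_n$ be one of them, and put $\hat p_n=\|P(i\hat\omega_n)^{-1}\|$. By Assumption 2.2, $\hat p_n\le c_0p_k$ for $\omega_k\in J_n$, so $N_n\hat p_n\lesssim M(\hat\omega_n)$.

Set $\varepsilon_n=c/M(\hat\omega_n)$ and $\kappa_n=2N_n\varepsilon_n$. For small $c>0$ we have $\kappa_n\le r/2$ and $\hat p_n\kappa_n\le1$. Define

$$\Theta_n(s)=\prod_{\omega_k\in J_n}\frac{s-i\omega_k}{s-i\omega_k+2\varepsilon_n}.$$

Then $|\Theta_n|\le1$ on $\operatorname{Re}s\ge-\varepsilon_n$, and

$$|\Theta_n(s)^{\pm1}-1|\lesssim\frac{\kappa_n}{|s-i\hat\omega_n|}\qquad\text{for }|s-i\hat\omega_n|\ge3r. \tag{5.14}$$

Since $1-\Theta_n(s)=\kappa_n/s+O(s^{-2})$ at infinity, Cauchy's theorem gives, for $\sigma\ge-\varepsilon_n$,

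$$\int_{\mathbb R}|1-\Theta_n(\sigma+i\eta)|^2d\eta\le2\int_{\mathbb R}\operatorname{Re}\big(1-\Theta_n(\sigma+i\eta)\big)d\eta=2\pi\kappa_n. \tag{5.15}$$

In the disc $|s-i\hat\omega_n|\le5r$, the only singularities of $V_n=(\Theta_n^{-1}-1)P^{-1}$ are simple poles at the points $i\omega_k$ with $\omega_k\in J_n$. Let $W_n$ be the sum of its principal parts. By (5.14), $\|V_n\|\lesssim\hat p_n\kappa_n\le1$ on the circles of radii $3r$ and $5r$ about $i\hat\omega_n$. Cauchy's formula on the smaller circle gives $\|W_n(s)\|\lesssim|s-i\hat\omega_n|^{-1}$ for $|s-i\hat\omega_n|\ge4r$. On the larger circle it gives $W_n(s)=V_n(s)+O(1)$ for $|s-i\hat\omega_n|\le4r$. These bounds do not depend on the gaps between the frequencies.

The rational function $Q_n=(1-\Theta_n)\Theta_nW_n$ therefore satisfies $Q_n(i\omega_k)=P(i\omega_k)^{-1}$ for $\omega_k\in J_n$, and

$$Q_n(s)=\begin{cases}(1-\Theta_n(s))^2P(s)^{-1}+O(1),&|s-i\hat\omega_n|\le4r,\ \operatorname{Re}s\ge-\varepsilon_n,\\[2pt] O(|s-i\hat\omega_n|^{-2}),&|s-i\hat\omega_n|\ge4r.\end{cases} \tag{5.16}$$

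*Step 2: combining the intervals.* Let

$$\mathcal U=\bigcup_{m\in\mathbb Z}\{s:\operatorname{Re}s\ge-c'/M(m),\ m\le\operatorname{Im}s\le m+1\}.$$

We choose $c'\in(0,r]$ so small that for every $n$, each $s\in\mathcal U$ with $|s-i\hat\omega_n|\le4r$ has $\operatorname{Re}s\ge-\varepsilon_n$. By (5.16), $\sum_n\|P(s)Q_n(s)\|\lesssim1$ on $\mathcal U$. The products defined by $S_0=I$ and $S_n=(I-PQ_n)S_{n-1}$ are thus uniformly bounded on $\mathcal U$. Hence

$$Q=\sum_{n\ge1}Q_nS_{n-1}$$

converges locally uniformly on $\mathcal U$. Telescoping gives $I-PQ=\lim_nS_n$. This limit vanishes at every $i\omega_k$, which proves (3). The second case of (5.16) gives (2).

On all of $\mathcal U$ we have

$$\|Q(s)\|\lesssim1+\sum_{n:\,|s-i\hat\omega_n|\le4r}\hat p_n|1-\Theta_n(s)|^2,$$

where the number of terms is bounded. It follows that $\|Q(s)\|\lesssim M(\operatorname{Im}s)$. By (5.15), the integral of $\|Q\|$ over any vertical segment of length at most one in $\mathcal U$ is $\lesssim1$.

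*Step 3: realization.* Let $\Gamma$ be the staircase boundary of $\mathcal U$, oriented upwards. Its horizontal piece at height $m$ has length $\lesssim1/M(m)$. The last two bounds therefore show that the measure $d\mu=\|Q(\zeta)\|\,|d\zeta|$ on $\Gamma$ satisfies (2.3). On $L^2(\mu;U)$, define

$$(A_Qq)(\zeta)=\zeta q(\zeta),\qquad(B_Qv)(\zeta)=v,\qquad C_Qq=\frac1{2\pi i}\int_\Gamma Q(\zeta)q(\zeta)\,d\zeta .$$

Then (1) holds and $B_Q$ is admissible. The operator $C_Q$ is a bounded multiplication operator followed by integration against $\mu$, so it is also admissible.

By Fubini's theorem, each interval $[m,m+1]$ contains a height at which the integral of $\|Q\|$ from $\Gamma$ to $\operatorname{Re}s=1$ is $\lesssim1$. We apply Cauchy's formula to truncations of $\mathcal U$ at such heights. Passing to the limit with the help of (2), we obtain

$$Q'(s)=-\frac1{2\pi i}\int_\Gamma\frac{Q(\zeta)}{(s-\zeta)^2}\,d\zeta=-C_QR(s,A_Q)^2B_Q,\qquad\operatorname{Re}s\ge0.$$

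Thus $Q$ is a transfer function of $(A_Q,B_Q,C_Q)$. By (2), the resulting system is regular with zero feedthrough. ∎

**Definition 5.4.** The controller has the state $(\hat x,q)\in X\times L^2(\mu;U)$ and the equations

$$\dot{\hat x}=A\hat x+Bu,\qquad\dot q=A_Qq+B_Q(e+C_\Lambda\hat x+Du),\qquad u=C_{Q\Lambda}q.$$

*Proof of Theorem 3.5(a).* By Lemma 5.3(2), the feedback inside the controller is admissible. The controller is regular, and its transfer function $G=Q(I-PQ)^{-1}$ tends to zero uniformly as $\operatorname{Re}s\to\infty$. Its interconnection with (1.1) is therefore well-posed, and $S=I-PQ$ on the open right half-plane.

With $\tilde x=x-\hat x$, the unforced closed-loop system is the cascade

$$\dot{\tilde x}=A\tilde x,\qquad\dot q=A_Qq-B_QC_\Lambda\tilde x,\qquad\dot x=Ax+BC_{Q\Lambda}q.$$

We have $\|e^{-tA_Q}\|\le e^{r_0t}$ and $\|T(t)\|\lesssim e^{-2r_0t}$ for $t\ge0$. By admissibility, the formulas

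$$X_1q=\int_0^\infty T(t)BC_{Q\Lambda}e^{-tA_Q}q\,dt,\qquad X_2\tilde x=\int_0^\infty e^{-tA_Q}B_QC_\Lambda T(t)\tilde x\,dt$$

define bounded operators.

The closed subspaces $\{\tilde x=0,\ x=X_1q\}$ and $\{q=X_2\tilde x\}$ are complementary, and both are invariant by variation of constants. On the first, $T_e(t)$ is similar to the contraction semigroup $e^{tA_Q}$. On the second, $\tilde x$ and $q$ decay exponentially. So does the norm of $u$ in $L^2(t,t+1;U)$, and hence so does $x$.

Thus $T_e(t)$ splits, $i\mathbb R\subset\rho(A_e)$, and $\|R(i\omega,A_e)\|\lesssim M(\omega)$. By continuity and Lemma 5.3(3), $S(i\omega_k)=0$ for all $k$. Lemma 3.2 now gives (3.1). ∎

## 6. Examples

### 6.1. Periodic Signals and a First-Order System

Let $\dot x=-x+u$, $y=x$, and $\omega_k=k$ for $k\in\mathbb Z$. Then $p_k\asymp1+|k|$. By Corollary 3.6(a), the best polynomial rate over all robust controllers is $t^{-1}$, and a passive controller achieves it.

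No choice of gains in the diagonal controller of [14, Def. 5.10] gives this rate. For that controller, $G(s)=\beta_k/(s-ik)+G_k(s)$ with $0<\beta_k\lesssim1$. By well-posedness and the resolvent identity, $|G_k|\lesssim1$ on $|s-ik|\le1/2$. For large $k$, Rouché's theorem gives a closed-loop eigenvalue $s_k$ in this disc, and it satisfies

$$s_k-ik=-\frac{\beta_k}{s_k+1+G_k(s_k)}=-\frac{\beta_k}{ik+O(1)}.$$

Hence $|\operatorname{Re}s_k|\lesssim k^{-2}$, and the rate is at best $t^{-1/2}$.

### 6.2. A Wave Equation with an Irrational Period

The boundary controlled wave equation in [14, Sec. 6.1] is passive, has $P(s)=\coth s$, and is stabilized exponentially by $u=-dy$. Let $\omega_k=2\pi k/\tau$, where $\tau>0$ is a badly approximable irrational number. The frequencies come arbitrarily close to the zeros of $P_S$, so [14, Thms. 5.7 and 5.14] do not apply.

Since $P_S(i\omega)^{-1}=d+i\tan\omega$, we have

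$$p_k\asymp\operatorname{dist}(4k/\tau,\,2\mathbb Z+1)^{-1}\lesssim1+|k|.$$

Of any two consecutive continued fraction convergents of $4/\tau$, at least one has an odd numerator. Thus $p_k\gtrsim|k|$ for infinitely many $k$. By Corollary 3.6(a), the best polynomial rate is $t^{-1}$, and a passive controller achieves it.

### 6.3. A Heat Equation with Sparse or Dense Frequencies

For the heat equation in [14, Sec. 6.3], we have $P_S(s)^{-1}=d+\sqrt s\tanh\sqrt s$. Thus $p_k\asymp1+|\omega_k|^{1/2}$ and Assumption 2.2 holds. For periodic signals the best polynomial rate over all robust controllers is $t^{-2}$. The controller chosen in that example was shown to give $t^{-1/(3/2+2\varepsilon)}$.

For the frequencies $\pm\sqrt k$ with $k\in\mathbb N$, we have $L(\omega)\asymp1+|\omega|^{3/2}$ and $\Delta(\omega)\asymp1+|\omega|$. A passive controller achieves the rate $t^{-2/3}$ by Theorem 3.4. By Theorem 3.5, no robust controller achieves a higher power.

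### 6.4. Two Incommensurate Periods

Let $\dot x=-x+u$ and $y=x+u$, and let the set of frequencies be $\mathbb Z\cup\theta\mathbb Z$ with $\theta>0$ irrational. The function $L$ is bounded, so the controller in Definition 5.4 achieves exponential stability for every such $\theta$.

On the other hand, Dirichlet's approximation theorem gives $\limsup_{\omega\to\infty}\Delta(\omega)/\omega>0$. By Theorem 3.4, no passive robust controller achieves a polynomial rate better than $t^{-1}$. This rate is achievable by a passive controller exactly when $\theta$ is badly approximable. If $\theta$ is a Liouville number, no passive robust controller achieves any polynomial rate.

## Appendix A

**Lemma A.1.** *Let $A_e$ generate a bounded semigroup $T_e(t)$ and fix $r,K>0$. For $\omega\in\mathbb R$ and $0<\varepsilon\le\min\{r,1/2\}$, put*

$$\mathbb D=\{s:\operatorname{Re}s>-\varepsilon,\ |s+\varepsilon-i\omega|<4r\},\qquad s_0=r+i\omega.$$

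*Assume that $\mathbb D\subset\rho(A_e)$ and $\|R(s,A_e)\|\le K/\varepsilon$ on $\mathbb D$. Let $\kappa>0$ and*

$$F(s)=1+\kappa\big(a(s)+f(s)\langle R(s,A_e)b,b'\rangle\big),$$

*where $a,f$ are analytic on $\mathbb D$ and $|a|,|f|,\|b\|,\|b'\|\le1$. Assume that $|F(s_0)|\ge e^{-K\kappa}$.*

*Then the number $N$ of zeros of $F$ on $i[\omega-r,\omega+r]$ satisfies $N\varepsilon\lesssim\kappa\log(1/\varepsilon)$. If $T_e(t)$ splits, then $N\varepsilon\lesssim\kappa$. The constants depend only on $r$, $K$ and the semigroup.*

*Proof.* The Green function of $\mathbb D$ with pole $s_0$ grows linearly away from the middle part of the diameter. It is therefore $\gtrsim\varepsilon$ on $i[\omega-r,\omega+r]$. If $h$ is a harmonic majorant of $\log|F|$ on $\mathbb D$, the Poisson–Jensen inequality gives

$$N\varepsilon\lesssim h(s_0)-\log|F(s_0)|\le h(s_0)+K\kappa. \tag{A.1}$$

It remains to construct suitable majorants.

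Write $R(s)=R(s,A_e)$ and $m(s)=\langle R(s)b,b'\rangle$. For $\sigma\ge2\varepsilon$, put

$$v_\sigma(s)=\|R(s+\sigma)b\|^2+\|R(s+\sigma)^*b'\|^2.$$

By Plancherel's theorem, the integrals of $v_\sigma$ over vertical lines in $\operatorname{Re}s\ge-\varepsilon$ are $\lesssim1/\sigma$. Let $h_\sigma$ be the Poisson integral of its values on $\operatorname{Re}s=-\varepsilon$. By the theory of $H^2$ spaces, $v_\sigma\le h_\sigma$, and clearly $h_\sigma(s_0)\lesssim1/\sigma$.

On $\mathbb D$ the resolvent identity gives $\|R(s)b\|\le(1+2K)\|R(s+2\varepsilon)b\|$. Hence

$$|m(s)-m(s+2\varepsilon)|=2\varepsilon|\langle R(s)b,R(s+2\varepsilon)^*b'\rangle|\lesssim\varepsilon h_{2\varepsilon}(s). \tag{A.2}$$

We also have $|m'(s+\sigma)|\le v_\sigma(s)$ and $|m(s+2)|\lesssim1$. Therefore

$$\log|F|\le\kappa(1+|m|)\lesssim\kappa\Big(1+\varepsilon h_{2\varepsilon}+\int_{2\varepsilon}^2h_\sigma\,d\sigma\Big).$$

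The right-hand side is harmonic, and at $s_0$ it is $\lesssim\kappa\log(1/\varepsilon)$. This proves the first claim.

Now assume that $T_e(t)$ splits. The exponentially stable summand contributes a bounded term to $m(s+2\varepsilon)$. The resolvent of the contractive summand has nonnegative real part in the right half-plane. By polarization,

$$\kappa\,m(s+2\varepsilon)=O(\kappa)+\sum_{j=1}^4i^j\Phi_j(s),$$

where the $\Phi_j$ are analytic on $\mathbb D$, $\operatorname{Re}\Phi_j\ge0$, and $|\Phi_j(s_0)|\lesssim\kappa$. Put $f_j=i^jf$ and $W=\sum_jf_j\Phi_j$. By (A.2), we have $|F|\le|1+W|+h_*$, where $h_*=c\kappa(1+\varepsilon h_{2\varepsilon})$ for some constant $c$.

We claim that for an absolute constant $c_2$,

$$\log|F|\le h_*+\operatorname{Re}\sum_j\frac{f_j\Phi_j}{1+\Phi_j}+c_2\sum_j\log|1+\Phi_j|. \tag{A.3}$$

Note that $|1+\Phi_j|^2\ge1+|\Phi_j|^2$. Suppose first that all $|\Phi_j|\le1$. Then

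$$\log|F|\le h_*+|1+W|-1\le h_*+\operatorname{Re}W+\tfrac12|W|^2,$$

and (A.3) follows from

$$\Big|\Phi_j-\frac{\Phi_j}{1+\Phi_j}\Big|\le|\Phi_j|^2\lesssim\log|1+\Phi_j|.$$

Otherwise $\sum_j\log|1+\Phi_j|\ge\log\sqrt2$. In this case (A.3) follows from $|\Phi_j/(1+\Phi_j)|\le1$ and

$$\log|F|\le h_*+\sum_j\log\big(\sqrt2\,|1+\Phi_j|\big).$$

The right-hand side of (A.3) is harmonic on $\mathbb D$, and at $s_0$ it is $\lesssim\kappa$. The second claim now follows from (A.1). ∎

**Lemma A.2.** *Assume $L+\Delta\lesssim M$, and let $\varepsilon_k$, $I_n$ and $\sim$ be as in Section 5.1. Then there are numbers $\beta_k$ satisfying (5.1) and (5.2).*

*Proof.* Consider the Banach space of real sequences with the norm

$$\|\beta\|^2=\sup_n\sum_{k\in I_n}\frac{\beta_k^2}{\varepsilon_kp_k}.$$

Since $L\lesssim M$, we have $\sum_{k\in I_n}\varepsilon_kp_k\lesssim1$. Thus $\beta^0=(\varepsilon_kp_k)_k$ belongs to this space. By the Cauchy–Schwarz inequality, $\sum_{k\in I_n}|\beta_k|\lesssim\|\beta\|$. Define the sublinear operator

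$$(\mathcal T\beta)_k=\varepsilon_k\bigg|\sum_{j\sim k}\frac{\beta_j}{\omega_k-\omega_j}\bigg|+\varepsilon_k^2\sum_{j\sim k}\frac{|\beta_j|}{(\omega_k-\omega_j)^2}.$$

We show that $\mathcal T$ is bounded. Fix $n$ and put $\varepsilon=1/M(n)$. On the index set $I_{n-1}\cup I_n\cup I_{n+1}$ we have $\varepsilon_k\asymp\varepsilon$, the gaps are $\gtrsim\varepsilon$, and $\varepsilon\sum_kp_k\lesssim1$. Substituting $\beta_j=\sqrt{p_j}\,a_j$, we see that it suffices to bound, uniformly in $n$, the $\ell^2$ operator norms of the two matrices with zero diagonal and entries

$$\sqrt{\frac{p_j}{p_k}}\,\Big(\frac{\varepsilon}{\omega_k-\omega_j}\Big)^l,\qquad l=1,2.$$

By (2.4), $|p_j/p_k-1|\lesssim p_j|\omega_k-\omega_j|$. Dividing by $\sqrt{p_j/p_k}+1$ gives

$$\big|\sqrt{p_j/p_k}-1\big|\lesssim\sqrt{p_jp_k}\,|\omega_k-\omega_j|.$$

The entries therefore equal

$$\Big(\frac{\varepsilon}{\omega_k-\omega_j}\Big)^l+O(\varepsilon\sqrt{p_jp_k}).$$

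The error matrix has Hilbert–Schmidt norm $\lesssim\varepsilon\sum_kp_k\lesssim1$. For $l=2$ the main term is bounded by Schur's test. For $l=1$ we use the Hilbert inequality [11]: if real numbers $\omega_k$ have mutual distances at least $d$, then the matrix $((\omega_k-\omega_j)^{-1})_{j\ne k}$ has norm at most $\pi/d$.

Hence $\|\mathcal T\beta\|\le c_3\|\beta\|$ for some $c_3>0$. Following Rubio de Francia [17], set

$$\beta=\sum_{m=0}^\infty(2c_3)^{-m}\mathcal T^m\beta^0.$$

Then $\beta\ge\beta^0$ and $\|\beta\|\le2\|\beta^0\|$, which gives (5.1). By sublinearity, $\mathcal T\beta\le2c_3\beta$ in every coordinate, which is (5.2). ∎
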